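\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\newcommand{\ip}[1]{\left\langle #1 \right\rangle}

\title{Optimality of Asymmetric Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random projection can be adapted to the data by applying a linear map before projecting. We ask how much better an arbitrary sketch can do. Let a vector $x$ from a symmetric convex body $K\subset\R^d$ arrive as a stream of additive updates. Suppose that some algorithm, with $s$ bits and a constant number of passes, can afterwards estimate $\ip{x,w}$ to within $\eps$ for any given $w$ in a set $W$. We prove that $O(s)$ exact linear measurements and a linearly pre-processed random projection of dimension $O(T^2s)$ achieve error $10\eps$ in one pass. Here $T$ is the type 2 constant of $K$. The set $W$ and the accuracy $\eps$ are arbitrary. For general $K$, linear pre-processing followed by $\ell_1$ sampling is optimal at constant accuracy, up to squaring the space and logarithmic factors. When both vectors are streamed and are bounded in dual norms, the space complexity lies, up to logarithmic factors, between $D$ and $D^2$, where $D$ is the Euclidean distortion of the norm. The upper bound is attained by an asymmetric random projection.
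\end{abstract}

\section{Introduction}

Random projections (RPs) are the standard way to compress vectors whose inner products will be needed later \cite{JL84,AMS99}. They give unbiased estimates, and since they are linear they can be maintained while the data changes. Their weakness is that they ignore what is known about the data. Ryder, Karnin and Liberty \cite{RKL19} addressed this with asymmetric RPs: replace $x$ by $Ax$ and $w$ by $A^{-\top}w$, then project obliviously. They found the best matrix $A$ for given second moments. They also asked whether more can be gained from dependent output coordinates, from nonlinear pre-processing, or from nonlinear projections.

In this paper we compare linear pre-processing with \emph{all} sketches that support insertions and deletions. The competitor may be nonlinear and biased. It may make several passes, for example to collect statistics first and compress later, and it may use any decoder. Prior knowledge is modeled by a symmetric convex body $K$ containing $x$ and an arbitrary bounded set $W$ containing $w$.

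Our main result turns any such competitor into a linearly pre-processed RP, together with a few exactly stored coordinates. The loss in size is $O(T^2)$, where $T$ is the type 2 constant of $K$. It does not depend on $W$ or on the accuracy. The loss is constant for $\ell_p$ and Schatten-$p$ balls with fixed $2\le p<\infty$. It is logarithmic for boxes, for polytopes with polynomially many facets, and for the spectral ball. For these bodies, one construction is therefore nearly optimal for every set of linear queries.

When $T$ is large, RPs can be beaten by sampling. We show that, up to a polynomial, sampling is the only further tool needed. We then consider two streamed vectors, with error measured against the H\"older bound $\|x\|\,\|w\|_*$ of an arbitrary norm. Here the scheme of \cite{RKL19} needs no modification: no algorithm gains more than a square root over it, up to logarithmic factors. The same limit holds for unbiased sketches that do not support updates. We apply these results to matrix multiplication and to linear prediction, and give examples showing that the losses in our inequalities are necessary up to logarithms.

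\section{Comparison with Previous Results}

The optimality proved in \cite{RKL19} is among matrices $A$, for a fixed variance bound. A separate line of work shows that streaming algorithms which support deletions can be made linear. Li, Nguyen and Woodruff \cite{LNW14} proved this for extremely long streams, and \cite{AHLW16} extended it to several passes, with adaptively chosen measurements. Later work treats modular updates \cite{HLY19} and streams of polynomial length \cite{JLY26}, while \cite{KP20} gives counterexamples for restricted streams. These theorems apply to many problems, but they leave the linear sketch and its decoder unspecified. We treat only inner products, and we identify both the sketch and the decoder. We use correctness only on streams of $2d$ updates.

The closest work is that of Andoni, Krauthgamer and Razenshteyn \cite{AKR18}, which builds on \cite{AJP10,AMM85}. If distances in a norm can be approximated to a constant factor with $s$ bits, they embed the norm linearly into $\ell_1$ with distortion $O(s\log d)$. Theorem~\ref{thm:fixed}(a) below is an analog of this for inner products with arbitrary query sets. Turning their embedding back into a distance sketch gives approximation $O(s\log d)$, so their equivalence is aimed at constant $s$. Theorem~\ref{thm:main} preserves both size and accuracy up to constant factors, for every $s$, when $T$ is bounded. For estimating the value of a \emph{symmetric} norm, the streaming complexity was determined in \cite{BBCKY17}. We assume no symmetry among coordinates.

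Andoni, B{\l}asiok and Filtser \cite{ABF23} introduced the communication problem of estimating $\ip{x,w}$ for vectors in dual unit balls. They asked for a geometric description of its complexity and treated symmetric norms. Theorem~\ref{thm:dual} gives such a description for all norms, up to a polynomial, in the streaming and unbiased versions of the problem.

Our proofs use several known ideas. The Hellinger distance and its Pythagorean property for protocols come from \cite{BJKS04}. Passing from a protocol to a translation-invariant kernel, and then to random linear functionals, is the strategy of \cite{AKR18}. Hiding a signal in Gaussian noise is a common way to bound linear sketches \cite{ANPW13}. What we add is an entropy calculation along a stable random walk, which bounds the whole Gaussian or Cauchy energy of the kernel by $O(s)$. We combine it with the removal of $O(s)$ heavy directions, which eliminates any loss depending on $\eps$.

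\section{Data Dependent Sketches}\label{sec:main}

Throughout, $K\subset\R^d$ is an origin-symmetric convex body with norm $\|\cdot\|_K$ and polar $K^\circ$, and $W\subset\R^d$ is bounded. The letters $C,c$ denote positive absolute constants. The type 2 constant $T(K)$ is the least $T$ such that
\[
\E\Big\|\sum_i g_iy_i\Big\|_K^2\le T^2\sum_i\|y_i\|_K^2
\]
for all finite sequences $(y_i)$, where the $g_i$ are independent standard Gaussians. It is $O(\sqrt p)$ for $\ell_p$ and Schatten-$p$ balls with $p\ge2$. It is $O(\sqrt{\log 2m})$ for polytopes with $m$ facets and for the spectral ball of $m\times m$ matrices. See \cite{TJ89} for background.

\subsection{Random Projections and Their Competitors}

Let $R$ denote a matrix with $k$ rows and independent uniform entries $\pm1/\sqrt k$. For fixed $u,v$ it satisfies (see \cite{RKL19})
\begin{equation}\label{eq:rp}
\E\ip{Ru,Rv}=\ip{u,v},\qquad \Var\ip{Ru,Rv}\le 2\|u\|_2^2\|v\|_2^2/k .
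\end{equation}
We compare it with the following much larger class.

\begin{definition}
In an \emph{$(s,\eps)$-protocol} for $(K,W)$, Alice holds $a\in\R^d$ and Bob holds $b\in\R^d$. They share a random seed and exchange $s\ge1$ bits, in any number of rounds. Then a vector $w\in W$ is announced and Bob outputs a number. Whenever $x=a-b\in K$, the output must be within $\eps$ of $\ip{x,w}$ with probability at least $2/3$. All maps are assumed measurable.
\end{definition}

A streaming algorithm that makes $r$ passes over updates to $x$ with $m$ bits of memory, and then answers a query $w$, gives a protocol with $s\le2rm$. Alice inserts $a$, Bob deletes $b$, and they pass the memory between them. We do not count random seeds or fixed matrices as memory. Our proofs use correctness only for $\|a\|_\infty,\|b\|_\infty\le200d\max_{x\in K}\|x\|_\infty$. Algorithms whose updates lie on a sufficiently fine grid are covered by rounding $a$ and $b$, at the cost of a constant factor in $\eps$.

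\subsection{Our Results}

Our main theorem replaces any protocol by a sketch of the form $x\mapsto(Hx,RAx)$.

\begin{theorem}\label{thm:main}
Suppose that $(K,W)$ has an $(s,\eps)$-protocol. Then there are random matrices $H,A$ with $\rank H\le140s$, and random vectors $u_w,v_w$ for $w\in W$, with the following property. If $R$ is independent of them and has $k\ge C\,T(K)^2s$ rows, then for every $x\in K$ and $w\in W$,
\[
\Pr\Big[\,\big|\ip{Hx,u_w}+\ip{RAx,Rv_w}-\ip{x,w}\big|\le10\eps\Big]\ge0.99 .
\]
\end{theorem}

The sketch consists of $O(T(K)^2s)$ numbers and is computed in one pass. Under the normalization $W\subset K^\circ$, each number needs $O(\log(dN/\eps))$ bits on a stream of $N$ updates (Appendix~\ref{app:main}). So the best sketch of this form has the optimal size up to $T(K)^2$ and the word length, with a constant factor in the error.

In Theorem~\ref{thm:main} the query is pre-processed nonlinearly, and the matrices are only shown to exist. If $W$ also has small type constant, the explicit matrix of \cite{RKL19} suffices. Let $\Sigma_X=\E[xx^\top]$ and $\Sigma_W=\E[ww^\top]$ be positive definite. Let $\Sigma_X^{1/2}\Sigma_W^{1/2}=U\Delta V^\top$ be a singular value decomposition, with singular values $\sigma_1\ge\dots\ge\sigma_d$. Their matrix is $A^*=\Delta^{1/2}U^\top\Sigma_X^{-1/2}$. Both $A^*x$ and $(A^*)^{-\top}w$ have second moment $\Delta$.

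\begin{theorem}\label{thm:cca}
Let $W$ also be a symmetric convex body, and suppose that $(K,W)$ has an $(s,\eps)$-protocol. Let $(x,w)$ have any joint distribution on $K\times W$ with second moments as above. Then
\[
\sum_{i>140s}\sigma_i\le C\eps\,T(K)\,T(W)\sqrt s .
\]
Consequently, keep the first $140s$ coordinates of $A^*x$ and $(A^*)^{-\top}w$, and project the others to dimension $O(T(K)^2T(W)^2s)$. The resulting estimate of $\ip{x,w}$ is unbiased and has expected absolute error at most $\eps$.
\end{theorem}

The next theorem uses a single fixed matrix. Its first part needs no assumption on $K$.

\begin{theorem}\label{thm:fixed}
Let $W\subset K^\circ$ and $\eps\le1/2$, and suppose that $(K,W)$ has an $(s,\eps)$-protocol. For each of (a) and (b) there are a matrix $A$ and vectors $v_w$ such that, for all $x\in K$ and $w\in W$, we have $|\ip{Ax,v_w}-\ip{x,w}|\le8\eps$ and
\begin{enumerate}
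\item[(a)] $\|Ax\|_1\le Cs\log(2d)$ and $\|v_w\|_\infty\le1$;
\item[(b)] $\|Ax\|_2\le C\,T(K)\sqrt s$ and $\|v_w\|_2\le1$.
\end{enumerate}
In (a) the matrix can be taken to have $O(d\log 2d)$ rows.
\end{theorem}

Part (a) gives an algorithm. Put $z=Ax$ and draw an index $i$ with probability $|z_i|/\|z\|_1$. Then $\|z\|_1\operatorname{sign}(z_i)(v_w)_i$ has mean $\ip{z,v_w}$ and magnitude $O(s\log2d)$. In one pass and polylogarithmic space one can draw such an index and its sign, up to inverse polynomial error \cite{JW21}. One can also estimate $\|z\|_1$ to relative error $\delta$ with $O(\delta^{-2})$ counters \cite{Ind06}. Hence every $(s,\eps)$-protocol yields a one-pass algorithm with error $O(\eps)$ and space $s^2/\eps^2$, up to logarithmic factors.

Finally we let both vectors be compressed, and take $W=K^\circ$. By \eqref{eq:rp}, the asymmetric RP $\ip{RAx,RA^{-\top}w}$ achieves error $\eps$ in dimension $O(D(K)^2/\eps^2)$, where
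\[
D(K)=\min_{A}\ \max_{x\in K}\|Ax\|_2\cdot\max_{w\in K^\circ}\|A^{-\top}w\|_2 .
\]
This is the Banach--Mazur distance of $K$ from the Euclidean ball. An \emph{unbiased $s$-bit encoder} for $K$ maps $x\in K$ and a random seed to $s\ge1$ bits. From these bits, the seed and any $w\in K^\circ$, a decoder produces an estimate with mean $\ip{x,w}$ and variance at most $1$. It need not support updates.

\begin{theorem}\label{thm:dual}
Let $K$ be any symmetric convex body.
\begin{enumerate}
\item[(a)] If $(K,K^\circ)$ has an $(s_1,0.1)$-protocol and $(K^\circ,K)$ has an $(s_2,0.1)$-protocol, then $D(K)\le C\sqrt{s_1s_2}\,\log(2s_1s_2)$.
\item[(b)] If $K$ and $K^\circ$ have unbiased encoders with $s_1$ and $s_2$ bits, then $D(K)\le C\sqrt{s_1s_2}$.
\end{enumerate}
\end{theorem}

A one-pass algorithm with $s$ bits that accepts updates to both vectors gives both protocols in (a), since either vector may arrive first. It can therefore be replaced by an asymmetric RP of dimension $O(s^2\log^2 (2s))$, whatever $d$ is. The proofs of all four theorems are in Appendix~\ref{app:proofs}.

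\section{Applications}\label{sec:apps}

We return to the two tasks that motivated asymmetric RPs. Proofs are in Appendix~\ref{app:more}.

\subsection{Matrix Multiplication}

Let $X,Y\in\R^{d\times n}$ arrive as a stream of updates, with final columns in $K$ and $K^\circ$ respectively. Projecting each column separately estimates any entry of $X^\top Y$ to within $0.1$, using $O(nD(K)^2)$ numbers. Compressing the columns jointly has the following limit.

\begin{corollary}\label{cor:mm}
Every one-pass algorithm that estimates any requested entry of $X^\top Y$ to within $0.1$, with probability $2/3$, uses at least
\[
\frac{cn}{\log2n}\cdot\max\left\{\frac{D(K)}{\log 2D(K)},\ \frac{D(K)^2}{\min\{T(K),T(K^\circ)\}^2}\right\}
\]
bits.
\end{corollary}

So the column-by-column asymmetric RP is optimal up to logarithmic factors as soon as one of the two norms has polylogarithmic type constant.

\subsection{Linear Prediction}

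Suppose that the features of a data point lie in $[-1,1]$ and are subject to updates. A regressor will later be chosen from a class $W$ in the unit $\ell_1$ ball. Diagonal scaling was proposed in \cite{RKL19} as a cheap substitute for a full matrix. For bounded features and constant accuracy, a diagonal matrix is nearly optimal among all sketches.

\begin{corollary}\label{cor:diag}
If $([-1,1]^d,W)$ has an $(s,\eps)$-protocol with $\eps\le1/2$, then the matrix in Theorem~\ref{thm:fixed}(b) can be taken diagonal. Scaling the features and projecting to dimension $O(\eps^{-2}s\log2d)$ gives error $9\eps$ with probability $0.99$.
\end{corollary}

\section{Examples}\label{sec:examples}

The following rounding protocol shows that the losses in Section~\ref{sec:main} are needed.

\begin{lemma}\label{lem:round}
Let $m\ge1$ and $\eps\le1$. If $\|x\|_1\le m$ and $\sum_i|x_i|w_i^2\le1$ for all $x\in K$ and $w\in W$, then $(K,W)$ has an $(O(m\eps^{-2}\log2d),\eps)$-protocol.
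\end{lemma}

\paragraph{The type constant.}
Let $K$ be the $\ell_1$ ball, $W=\{\pm1\}^d$ and $\eps=0.05$. Then $T(K)^2\le d$, and Lemma~\ref{lem:round} gives $s=O(\log 2d)$. The estimate in Theorem~\ref{thm:main} has the form $\ip{x,\hat w}$, where $\hat w$ lies in a random subspace that does not depend on $w$. Call its dimension $r$. By averaging over $x=e_1,\dots,e_d$, some such subspace contains, for half of all $w$, a vector with the signs of $w$ in $98\%$ of the coordinates. The subspace has at most $(2ed/r)^r$ sign patterns, and each serves at most $2^{0.15d}$ vectors $w$. Hence $r=\Omega(d)$, and the factor $T(K)^2$ is necessary up to a logarithm.

\paragraph{The square.}
Let $K=\{x\in\R^{m\times m}:\max_i\sum_j|x_{ij}|\le1\}$, so that $K^\circ=\{w:\sum_i\max_j|w_{ij}|\le1\}$. Lemma~\ref{lem:round} applies to both $(K,K^\circ)$ and $(K^\circ,K)$, giving $s=O(m\log 2m)$ at $\eps=0.1$. Both polytopes have $2^{O(m\log 2m)}$ vertices, so a random vertex with the right mean is an unbiased encoder of the same size. On the other hand we have the following bound, which goes back to Kwapie\'n and Sch\"utt \cite{KS89}.

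\begin{lemma}\label{lem:ks}
Every linear embedding of this norm into $L_1$ has distortion at least $m/3$. In particular $D(K)\ge m/3$.
\end{lemma}

Thus the inequalities of Theorems~\ref{thm:fixed}(a) and~\ref{thm:dual} are tight up to logarithms.

\paragraph{Biased sketches without updates.}
For the $\ell_p$ ball with $1<p<\infty$, there are biased sketches of $O(\eps^{-\max(2,p)}\log(d/\eps))$ bits that do not support updates \cite{ABF23}, whereas $D(K)=d^{|1/2-1/p|}$. So Theorem~\ref{thm:dual} fails if we ask for neither updates nor unbiasedness.

\section{Future Directions}

Apart from Theorem~\ref{thm:cca}, our matrices come from minimax arguments. Can they be found efficiently from oracles for $K$ and $W$? For bodies with large type constant our simulation squares the space. Is there a single explicit family of sketches that is optimal up to logarithms for every $K$? Lastly, when both vectors are compressed we have treated dual bodies and bodies of small type constant. We do not know the corresponding statement for two arbitrary convex bodies.

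\newpage
\appendix

\section{Proofs of Section~\ref{sec:main}}\label{app:proofs}

In Lemmas~\ref{lem:key}, \ref{lem:heavy} and~\ref{lem:design} we assume that $(K,W)$ has an $(s,\eps)$-protocol.

\subsection{From a Protocol to a Matrix}

\begin{lemma}\label{lem:key}
Let $p\in\{1,2\}$ and $y_1,\dots,y_m\in\R^d$. Put $\xi=\sum_i\theta_iy_i$, where the $\theta_i$ are independent standard Cauchy variables if $p=1$ and standard Gaussians if $p=2$. Suppose that $\Pr[\xi\notin K/2]\le0.01$. Then there is a matrix $B$ with $\sum_i\|By_i\|_p^p\le92s$ such that
\begin{equation}\label{eq:dom}
|\ip{x,w}|\le8\eps\|x\|_K+800\eps\|Bx\|_p\qquad\text{for all }x\in\R^d
\end{equation}
holds for every $w\in W$ with $\Pr[|\ip{\xi,w}|>\eps]\le0.01$.
\end{lemma}

The right side of \eqref{eq:dom} is the support function of the compact convex set $8\eps K^\circ+\{B^\top v:\|v\|_{p'}\le800\eps\}$, where $1/p+1/p'=1$. So \eqref{eq:dom} provides a vector $v_w$ with
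\begin{equation}\label{eq:split}
\|v_w\|_{p'}\le800\eps,\qquad |\ip{x,w}-\ip{Bx,v_w}|\le8\eps\quad\text{for all }x\in K .
\end{equation}

\begin{proof}
Put $\Psi(f)=\frac1p\sum_i|\ip{f,y_i}|^p$, so that $\E\cos\ip{f,\xi}=e^{-\Psi(f)}$.

\emph{Step 1: two random walks.}
Let $\rho=\max_{x\in K}\|x\|_\infty$, $L=200d\rho$ and $\T=\R^d/L\Z^d$. We run the protocol on points of $\T$ by using their representatives in $[0,L)^d$. If $b$ is uniform on $\T$, then with probability at least $0.99$ the representatives of $b+z$ and $b$ differ by exactly $z$ for all $z\in K$.

Let $n=10^5s$, and let $y$ be distributed as $(2n)^{-1/p}\xi$. A \emph{step} is decided by a fair coin: it is either $0$ or a fresh copy of $y$. By stability, a sum of at most $2n$ independent steps is distributed as $t\xi$, for some random $t\in[0,1]$ independent of $\xi$. Let $U_0=V_0$ be uniform on $\T$, and let $(U_j)$ and $(V_j)$ move by independent steps. All of this is independent of the seed.

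Fix the seed. Let $q_j(u,v)$ be the law of the transcript when Alice holds $u$ plus $n-j$ steps and Bob holds $v$ plus $n-j$ other steps. The inputs that produce a given transcript $\pi$ form a rectangle. Hence the entries of $q_j$ have the product form $\alpha_\pi(u)\beta_\pi(v)$, with $\alpha,\beta\ge0$ depending on $j$ and the seed.

\emph{Step 2: some step reveals little.}
The probability vectors $M_j=q_j(U_j,V_j)$ form a martingale. Therefore $\E\,\mathrm{KL}(M_{j+1}\|M_j)$ is the expected entropy of $M_j$ minus that of $M_{j+1}$. These $n$ differences sum to at most $s\ln2$, also after averaging over the seed. Fix $j$ for which the averaged difference is at most $(s\ln2)/n$. Write $(U,V)=(U_j,V_j)$, and let $\phi=\sqrt{q_{j+1}}$, entrywise. The values of $\phi$ are Euclidean unit vectors. From now on, expectations include the seed.

We have $\mathrm{KL}(M'\|M)\ge\|\sqrt{M'}-\sqrt M\|_2^2$. So the expected variance of $\phi(U_{j+1},V_{j+1})$, given the seed and $(U,V)$, is at most $(s\ln2)/n$. A variance is half the expected squared distance between two independent copies. Keep only the cases in which neither coin calls for a move in one copy and exactly one does in the other. This gives
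\[
\E\|\phi(U+y,V)-\phi(U,V)\|_2^2+\E\|\phi(U,V+y)-\phi(U,V)\|_2^2\le\frac{16s\ln2}{n}.
\]
For $x\in\R^d$ define
\[
\psi(x)=\E\|\phi(U+x,V+x)-\phi(U,V)\|_2^2 .
\]
The law of $(U,V)$ is invariant under a common shift, and $y$ is symmetric. So $\E\|\phi(U+y,V+y)-\phi(U+y,V)\|_2^2$ equals the second term in the previous inequality. The triangle inequality now yields
\begin{equation}\label{eq:small}
\E\psi(y)\le 32s\ln2/n\le23s/n .
\end{equation}

\emph{Step 3: Fourier expansion.}
Given the seed and $U-V$, the point $V$ is uniform on $\T$. The map $z\mapsto\phi(z+U-V,z)$ takes unit values. By Parseval's identity, the squared norms of its Fourier coefficients form a probability distribution on $(2\pi/L)\Z^d$. Average this distribution over the seed and $U-V$, and draw $f$ from the result. By Parseval's identity again,
\[
\psi(x)=2\E\big[1-\cos\ip{f,x}\big]\qquad\text{for all }x .
\]
Hence $\E\psi(y)=2\E[1-e^{-\Psi(f)/(2n)}]\ge\E\min\{1,\Psi(f)/(2n)\}$, and \eqref{eq:small} gives
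\begin{equation}\label{eq:energy}
\E\min\{2n,\Psi(f)\}\le46s .
\end{equation}

\emph{Step 4: the protocol notices a large inner product.}
Let $w$ be as in the statement, and let $x\in K/2$ satisfy $|\ip{x,w}|>4\eps$. Let $S,S'$ be independent sums of $n-j-1$ fresh steps. Compare the protocol on the inputs
\[
(U+S,\ V+S')\qquad\text{and}\qquad(U+x+S,\ V+S').
\]
The differences of the inputs are distributed as $t\xi$ and $x+t\xi$, and Bob's input is uniform. Except with probability $0.03$, we have $t\xi\in K/2$ and $|\ip{t\xi,w}|\le\eps$, and the representatives have the correct difference. So the event that the output lies in $[-2\eps,2\eps]$ has probability at least $2/3-0.03$ in the first experiment and at most $1/3+0.03$ in the second. The gap exceeds $1/4$.

Condition on the seed and $(U,V)$. The output is a function of the transcript and Bob's input. By the rectangle property, Bob's input has the same conditional law given the transcript in both experiments. The total variation distance between the outputs is thus at most that between the transcripts, which is at most $\|\phi(U+x,V)-\phi(U,V)\|_2$. It follows that
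\[
\E\|\phi(U+x,V)-\phi(U,V)\|_2^2\ge1/16 .
\]
The product form and the inequality $\beta+\beta'\ge2\sqrt{\beta\beta'}$ give
\[
\ip{\phi(u',v),\phi(u,v)}+\ip{\phi(u',v'),\phi(u,v')}\ge2\ip{\phi(u',v'),\phi(u,v)} .
\]
Since all the vectors are unit vectors, $\|\phi(u',v)-\phi(u,v)\|_2^2\le2\|\phi(u',v')-\phi(u,v)\|_2^2$. This is the Pythagorean property of \cite{BJKS04}. We conclude that $\psi(x)\ge1/32$. As $2(1-\cos r)\le4\min\{1,r^2\}$,
\begin{equation}\label{eq:large}
\E\min\{1,\ip{f,x}^2\}\ge1/128 .
\end{equation}

\emph{Step 5: the matrix.}
Replace $f$ by $0$ when $\Psi(f)>2n$. By \eqref{eq:energy} this has probability at most $23s/n<0.001$. Also replace $f$ by $0$ outside a finite set of probability at least $0.999$. Now $\E\Psi(f)\le46s$, and \eqref{eq:large} holds with $1/200$ on the right. Let $B$ have the row $\Pr[f=h]^{1/p}h^\top$ for each value $h$ of $f$. Then $\|Bx\|_p^p=\E|\ip{f,x}|^p$, so $\sum_i\|By_i\|_p^p=p\E\Psi(f)\le92s$. Moreover $\|Bx\|_p\ge1/200$ for every $x$ as in Step 4. Note that $B$ does not depend on $x$ or $w$.

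To prove \eqref{eq:dom} we may assume $|\ip{x,w}|>8\eps\|x\|_K$. Rescale $x$ so that $|\ip{x,w}|=4\eps(1+\eta)$. For small $\eta>0$ we have $x\in K/2$, and hence $|\ip{x,w}|\le800\eps(1+\eta)\|Bx\|_p$. This inequality is homogeneous in $x$. Let $\eta\to0$.
\end{proof}

\subsection{Removing the Heavy Directions}

Lemma~\ref{lem:key} covers only the queries that the noise disturbs by less than about $\eps$. Scaling the noise down would cost a power of $\eps$. The next lemma shows that deleting $O(s)$ of its directions is enough.

\begin{lemma}\label{lem:heavy}
Let $Y$ be a symmetric $d\times d$ matrix and $g$ a standard Gaussian vector, with $\Pr[Yg\notin K]\le0.01$. For every distribution $\nu$ on $W$ there is a subspace $F$ of the range of $Y$ with $\dim F\le140s$ and
\[
\nu\{w:\dist(Yw,F)\le100\eps\}\ge0.999 .
\]
\end{lemma}

\begin{proof}
Give Alice $Yg$ and Bob $0$. For each $w$, the output is a function of the seed and the transcript, and it is within $\eps$ of $\ip{g,Yw}$ with probability at least $0.66$. Let $g'$ be a conditionally independent copy of $g$, given the seed and the transcript. By Jensen's inequality, the output is accurate for both $g$ and $g'$ with probability at least $0.66^2>0.4$. Put
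\[
\gamma(z)=\nu\{w:|\ip{z,Yw}|\le2\eps\}.
\]
Then $\E\gamma(g-g')\ge0.4$, and so $\E\gamma(g-g')^s\ge0.4^s$.

For a fixed seed, consider the density of $(g,g')$ with respect to two independent standard Gaussians. It equals $1/\Pr[\pi]$ where both points produce the transcript $\pi$, and $0$ where their transcripts differ. Its squared $L_2$ norm is thus at most $2^s$. By Cauchy--Schwarz, for $z\sim N(0,2I)$,
\[
\E\gamma(z)^s\ge\E\gamma(z)^{2s}\ge 2^{-s}\,0.4^{2s}=0.08^s .
\]
The left side is the probability that $|\ip{z,Yw_i}|\le2\eps$ for all of $s$ independent samples $w_i\sim\nu$. Let $\delta_i$ be the Euclidean distance of $Yw_i$ from the span of $Yw_1,\dots,Yw_{i-1}$. Given the samples and the earlier inner products, $\ip{z,Yw_i}$ is Gaussian with variance $2\delta_i^2$. Therefore
\[
0.08^s\le\E\prod_{i=1}^s\min\{1,2\eps/\delta_i\}.
\]
It follows that some subspace $F_1$ of the range of $Y$, of dimension less than $s$, has
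\[
\E_{w\sim\nu}\min\{1,2\eps/\dist(Yw,F_1)\}\ge0.07 .
\]
Otherwise, integrating out $w_s,\dots,w_1$ in turn would bound the product by $0.07^s$. Hence $\dist(Yw,F_1)\le100\eps$ with probability at least $0.05$. Repeat the argument with $\nu$ conditioned on the queries not yet covered. After $140$ rounds, at most $0.95^{140}<0.001$ of the mass remains. Let $F$ be the sum of the subspaces found.
\end{proof}

\begin{lemma}\label{lem:design}
Let $\Sigma$ be the second moment of a distribution on $K$, let $\xi\sim N(0,\Sigma)$, and let $\nu$ be a distribution on $W$. Write $T=T(K)$ and $C_0=10^{10}$. There are matrices $H,B$ and a set $W'\subset W$ such that $\rank H\le140s$, $\nu(W')\ge0.999$, every $w\in W'$ satisfies \eqref{eq:dom} with $p=2$, and
\[
\E\|(I-H)\xi\|_K^2\le T^2,\qquad \E\|B(I-H)\xi\|_2^2\le C_0T^2s .
\]
\end{lemma}

\begin{proof}
By Carath\'eodory's theorem, $\Sigma$ is a finite convex combination of matrices $xx^\top$ with $x\in K$. Hence $\E\|\xi\|_K^2\le T^2$. Put $Y=\Sigma^{1/2}/(10T)$ and write $\xi=10TYg$. By Markov's inequality, Lemma~\ref{lem:heavy} applies. Let $P$ be the orthogonal projection onto the resulting subspace, and let $W'=\{w\in W:\|(I-P)Yw\|_2\le100\eps\}$. Put $H=YPY^+$, where $Y^+$ is the pseudoinverse. The range of $P$ lies in that of $Y$, so $(I-H)Y=Y(I-P)$. Thus $(I-H)\xi$ is the conditional expectation of $\xi$ given $(I-P)g$, and the first bound follows from Jensen's inequality.

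Let $\xi'=10^{-3}Y(I-P)g=(I-H)\xi/(10^4T)$. Then $\Pr[\xi'\notin K/2]\le0.01$. For $w\in W'$, the variable $\ip{\xi',w}$ has standard deviation at most $\eps/10$, so $\Pr[|\ip{\xi',w}|>\eps]\le0.01$. Lemma~\ref{lem:key}, applied to $\xi'$, gives $B$ with $\E\|B\xi'\|_2^2\le92s$. This is the second bound.
\end{proof}

\subsection{Proofs of the Theorems}\label{app:main}

We use the minimax theorem in the following form. Let $\mathcal C\subset\R^m$ be convex and $\beta<\beta'$. If for every probability vector $\lambda$ some $z\in\mathcal C$ has $\ip{\lambda,z}\le\beta$, then some $z\in\mathcal C$ has $\max_iz_i\le\beta'$. We also fix a finite set $X_0\subset K$ with $K\subset2\conv X_0$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $T=T(K)$. Choose a finite $W_0\subset W$ with $W\subset W_0+\eps K^\circ$. A \emph{design} is a triple $(H,B,W')$ with $\rank H\le140s$ in which every $w\in W'$ satisfies \eqref{eq:dom} with $p=2$. Put $A=B(I-H)$, and define the loss of the design on $(x,w)\in X_0\times W_0$ as
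\[
\mathbf 1[w\notin W']+\frac{\|Ax\|_2^2}{1000\,C_0T^2s}.
\]
The mean of $\|Ax\|_2^2$ depends only on the second moment of $x$. So for every distribution on $X_0\times W_0$, Lemma~\ref{lem:design} gives a design with expected loss at most $0.002$. By the minimax theorem there is a random design with expected loss at most $0.003$ on every pair. It satisfies $\Pr[w\notin W']\le0.003$ on $W_0$ and $\E\|Ax\|_2^2\le3C_0T^2s$ on $X_0$. By convexity, $\E\|Ax\|_2^2\le12C_0T^2s$ on $K$.

Given $w\in W$, fix $w_0\in W_0$ with $w-w_0\in\eps K^\circ$. If $w_0\notin W'$, put $u_w=v_w=0$. Otherwise let $v_w$ be the vector that \eqref{eq:split} provides for $w_0$, and put $u_w=B^\top v_w$. The mean of the estimate over $R$ is then
\[
\ip{BHx,v_w}+\ip{B(I-H)x,v_w}=\ip{Bx,v_w},
\]
which is within $9\eps$ of $\ip{x,w}$. By \eqref{eq:rp} and Chebyshev's inequality, the estimate deviates from this mean by more than $\eps$ with probability at most $2\cdot800^2\cdot12C_0T^2s/k$. For large $C$ this is at most $0.007$.
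\end{proof}

\paragraph{Word length.}
Assume $W\subset K^\circ$ and $\eps\le1/2$. The estimate is $\ip{x,\hat w}$, where $\hat w$ lies in the span $F$ of the rows of $H$ and $RA$. The proof shows that $\E|\ip{x,\hat w}|\le C$ on $K$. Summing over an Auerbach basis of $\|\cdot\|_K$ gives $\E\|\hat w\|_{K^\circ}\le Cd$. Store the inner products of $x$ with an Auerbach basis of $(F,\|\cdot\|_{K^\circ})$. Their final values lie in $[-1,1]$, and the coefficients of $\hat w$ in this basis are at most $\|\hat w\|_{K^\circ}$. So we may keep them modulo $4$ and round each of the $N$ updates to precision $c\eps/(d^2N)$. With probability $0.99$ this adds at most $\eps$ to the error.

\begin{proof}[Proof of Theorem~\ref{thm:cca}]
Write $T=T(K)$ and $T'=T(W)$. Let $\xi\sim N(0,\Sigma_X)$ and $\zeta\sim N(0,\Sigma_W)$. The vector $\zeta/(10T')$ lies in $W$ with probability at least $0.99$. Let $\nu$ be its law conditioned on this event, and apply Lemma~\ref{lem:design}. Under any coupling of $\xi$ and $\zeta$, with probability at least $0.96$,
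\[
\zeta/(10T')\in W',\qquad\|(I-H)\xi\|_K\le10T,\qquad\|B(I-H)\xi\|_2\le10T\sqrt{C_0s}.
\]
On this event \eqref{eq:dom} gives $Z:=\ip{(I-H)\xi,\zeta}\le C\eps TT'\sqrt s$.

Let $G=\Sigma_W^{1/2}(I-H)\Sigma_X^{1/2}$, with polar decomposition $G=O|G|$ and $O$ orthogonal. Choose the coupling $\xi=\Sigma_X^{1/2}g$, $\zeta=\Sigma_W^{1/2}Og$. Then $Z=g^\top|G|g\ge0$, with $\E Z=\operatorname{Tr}|G|$ and $\E Z^2\le3(\E Z)^2$. By the Paley--Zygmund inequality, $Z\ge\frac12\operatorname{Tr}|G|$ with probability at least $1/12>0.04$. Hence $\operatorname{Tr}|G|\le C\eps TT'\sqrt s$. The matrix $G$ differs from $\Sigma_W^{1/2}\Sigma_X^{1/2}$ by a matrix of rank at most $140s$, so $\sum_{i>140s}\sigma_i\le\operatorname{Tr}|G|$.

Let $x',w'$ be the parts of $A^*x$ and $(A^*)^{-\top}w$ that are projected. By \eqref{eq:rp} and Cauchy--Schwarz, the expected absolute error is at most $\sqrt{2/k}\,\E[\|x'\|_2\|w'\|_2]\le\sqrt{2/k}\sum_{i>140s}\sigma_i$.
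\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Take $p=1$ for (a) and $p=2$ for (b). Write $X_0=\{x_1,\dots,x_m\}$, and let $\lambda$ be a probability vector. We claim that
\begin{equation}\label{eq:stable}
\Pr\Big[\Big\|\sum_i\lambda_i^{1/p}\theta_ix_i\Big\|_K>\tau_p\Big]\le0.01,
\qquad\tau_1=200(1+\ln(200d)),\quad\tau_2=10\,T(K).
\end{equation}
For $p=2$ this is Markov's inequality. For $p=1$ put $Z_i=\lambda_i\theta_i$. The density of $|Z_i|$ at $t>0$ is at most $\lambda_i/t^2$. So some $|Z_i|$ exceeds $200$ with probability at most $1/200$. The terms with $1/d<|Z_i|\le200$ have expected total norm at most $\ln(200d)$. By John's theorem there is a Euclidean norm $|\cdot|$ with $\|x\|_K\le|x|\le\sqrt d\,\|x\|_K$. The terms with $|Z_i|\le1/d$ are independent and symmetric, so their sum has $\E|\cdot|^2\le d\sum_i\lambda_i/d=1$. Markov's inequality now gives \eqref{eq:stable}.

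Apply Lemma~\ref{lem:key} to $y_i=\eps\lambda_i^{1/p}x_i/\tau_p$. The noise lies in $\eps K\subset K/2$ with probability at least $0.99$. Since $W\subset K^\circ$, inequality \eqref{eq:dom} holds for all $w\in W$, and
\[
\sum_i\lambda_i\|Bx_i\|_p^p\le92s(\tau_p/\eps)^p .
\]
The functions $x\mapsto\|Bx\|_p^p$ for which \eqref{eq:dom} holds on all of $W$ form a convex set. Indeed, \eqref{eq:dom} is a pointwise lower bound on such a function, and convex combinations are obtained by stacking scaled matrices. The minimax theorem gives one such $B$ with $\|Bx\|_p^p\le93s(\tau_p/\eps)^p$ on $X_0$. Then $\|Bx\|_p\le2(93s)^{1/p}\tau_p/\eps$ on $K$. Put $A=800\eps B$, and divide the vectors in \eqref{eq:split} by $800\eps$.

For $p=1$, Talagrand's theorem \cite{Tal90} gives a matrix $B'$ with $O(d\log2d)$ rows and $\|Bx\|_1\le\|B'x\|_1\le2\|Bx\|_1$ for all $x$. It also satisfies \eqref{eq:dom}, so we may use it in place of $B$.
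\end{proof}

The cotype 2 constant $Q(K)$ is the least $Q$ with $\sum_i\|y_i\|_K^2\le Q^2\E\|\sum_ig_iy_i\|_K^2$ for all finite sequences. We use the duality $Q(K)\le T(K^\circ)$ and the following theorems of Kwapie\'n \cite{Kwa72} and Pisier \cite{Pis80} (see also \cite{TJ89}):
\begin{equation}\label{eq:kp}
D(K)\le T(K)\,Q(K),\qquad D(K)\le C\,Q(K)\,Q(K^\circ)\log(2D(K)).
\end{equation}

\begin{lemma}\label{lem:cotype}
If $\sup_{w\in W}|\ip{x,w}|=\|x\|_K$ for all $x$, and $(K,W)$ has an $(s,0.1)$-protocol, then $Q(K)\le C\sqrt s$.
\end{lemma}

\begin{proof}
Scale $(y_i)$ so that $\xi=\sum_ig_iy_i$ has $\E\|\xi\|_K^2=10^{-4}$. Then $\Pr[\|\xi\|_K>0.1]\le0.01$, so Lemma~\ref{lem:key} applies to every $w\in W$. Taking the supremum in \eqref{eq:dom} gives $\|x\|_K\le0.8\|x\|_K+80\|Bx\|_2$, that is, $\|x\|_K\le400\|Bx\|_2$. Hence $\sum_i\|y_i\|_K^2\le400^2\cdot92s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
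(a) Lemma~\ref{lem:cotype} and \eqref{eq:kp} give $D(K)/\log(2D(K))\le C\sqrt{s_1s_2}$. The claim follows.

(b) Let $w_1,\dots,w_m$ be nonzero vectors, and let $g\in\R^m$ be a standard Gaussian vector independent of the seed. Choose $x(g)\in K$ measurably with $\ip{x(g),\sum_ig_iw_i}=\|\sum_ig_iw_i\|_{K^\circ}$. Encode $x(g)$, decode at $w_i/\|w_i\|_{K^\circ}$, and multiply the result by $\|w_i\|_{K^\circ}$ to get $Z_i$. Unbiasedness and the variance bound give
\[
\E\Big\|\sum_ig_iw_i\Big\|_{K^\circ}=\E\ip{g,Z},\qquad\E\|Z\|_2^2\le2\sum_i\|w_i\|_{K^\circ}^2 .
\]
For a fixed seed, $Z$ takes at most $2^{s_1}$ values. So $\ip{g,Z}\le\Gamma\|Z\|_2$, where $\Gamma$ is the largest absolute value among at most $2^{s_1}$ standard Gaussians, and $\E\Gamma^2\le Cs_1$. By Cauchy--Schwarz, and the equivalence of the first and second moments of the norm of a Gaussian vector, $T(K^\circ)\le C\sqrt{s_1}$. In the same way $T(K)\le C\sqrt{s_2}$. Finally $D(K)\le T(K)Q(K)\le T(K)T(K^\circ)$.
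\end{proof}

\section{Proofs of Sections~\ref{sec:apps} and~\ref{sec:examples}}\label{app:more}

\begin{proof}[Proof of Corollary~\ref{cor:mm}]
Let the algorithm use $S$ bits. Let $W$ consist of the $d\times n$ matrices with one column in $K^\circ$ and all other columns zero. Streaming $X$ first gives an $(S,0.1)$-protocol for $(K^n,W)$, so $Q(K^n)^2\le CS$ by Lemma~\ref{lem:cotype}. Place a copy of a sequence $(y_i)$ in each of the $n$ columns. With $\xi_1,\dots,\xi_n$ independent copies of $\sum_ig_iy_i$, Gaussian concentration gives
\[
n\sum_i\|y_i\|_K^2\le CS\,\E\max_{l\le n}\|\xi_l\|_K^2\le CS\log(2n)\,\E\|\xi_1\|_K^2 .
\]
Thus $Q(K)^2\le CS\log(2n)/n$. Streaming $Y$ first gives the same bound for $Q(K^\circ)^2$. Apply \eqref{eq:kp} and $D(K)=D(K^\circ)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:diag}]
Take $A$ and $v_w$ from Theorem~\ref{thm:fixed}(b), so that $\|Ax\|_2\le\alpha=C\,T(K)\sqrt s$ on $K=[-1,1]^d$. The little Grothendieck theorem \cite{Pis12} gives a diagonal matrix $\hat A$ with $\|\hat A\|_F^2\le\frac\pi2\alpha^2$ and $\|Ax\|_2\le\|\hat Ax\|_2$ for all $x$. Thus $A=M\hat A$ for a contraction $M$. Use $\hat A$ and the vectors $M^\top v_w$. On the cube $\|\hat Ax\|_2\le\|\hat A\|_F$, and $T(K)^2=O(\log2d)$. The last claim follows from \eqref{eq:rp}.
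\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Let $\delta=\eps^2/10$, and let $u$ be shared and uniform in $[0,1]^d$. Put $r(a)=\lfloor a/\delta+u\rfloor$ and $z=r(a)-r(b)$. The $z_i$ are independent. Each is the floor or the ceiling of $x_i/\delta$ and has mean $x_i/\delta$. So $\E|z_i|=|x_i|/\delta$ and $\Var z_i\le|x_i|/\delta$. Hence $\delta\ip{z,w}$ has mean $\ip{x,w}$ and variance at most $\delta$, and it is accurate to within $\eps$ with probability at least $0.9$. Also $\|z\|_1\le10m/\delta$ with probability at least $0.9$. There are at most $(2d+1)^{10m/\delta}$ such integer vectors. Alice sends a random hash of $r(a)$ with $O(\delta^{-1}m\log2d)$ bits, from which Bob identifies $z$ among them with probability $0.99$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ks}]
Let $x$ have random signs in one uniformly random row and zeros elsewhere, so $\|x\|_K=m$. Let $x'$ have one random sign in each row $i$, at independent uniform positions $J_i$, so $\|x'\|_K=1$. It suffices to show $\E|\ip{f,x'}|\ge\frac13\E|\ip{f,x}|$ for every matrix $f$, and to integrate over the coordinates of the embedding.

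Put $r_i=\sum_jf_{ij}^2$. Then $\E|\ip{f,x}|\le\frac1m\sum_i\sqrt{r_i}$. For $t>0$ put $b_i=(1-e^{-tr_i})/m$, so that $\sum_ib_i\le1$. Subadditivity gives $1-\E e^{-tf_{iJ_i}^2}\ge b_i$. Therefore
\[
1-\E e^{-t\sum_if_{iJ_i}^2}\ge1-e^{-\sum_ib_i}\ge(1-1/e)\sum_ib_i .
\]
Integrating against $t^{-3/2}\,dt$ gives $\E(\sum_if_{iJ_i}^2)^{1/2}\ge(1-1/e)\frac1m\sum_i\sqrt{r_i}$. Khintchine's inequality loses a further factor $\sqrt2$, and $(1-1/e)/\sqrt2>1/3$. The bound on $D(K)$ follows because Euclidean space embeds isometrically into $L_1$.
\end{proof}

\end{document}
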